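# Asymptotic Loss in Privacy to an Adversary Who Does Not Know the Dependency in Gaussian Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takbiri, Soltani, Goeckel, Houmansadr and Pishro-Nik showed that dependency between $n$ anonymized Gaussian traces lets an adversary identify users from far fewer than the $n^2$ samples needed for independent users. Their adversary is told who depends on whom. We remove this assumption and consider an adversary who knows only the users' means, which are drawn independently of the covariance from a bounded density with bounded support. The covariance matrix $\Sigma$, with variances at most one, assigns a *balanced variance* $v_i$ to each user, and $\prod_i v_i=\det\Sigma$. We prove that, apart from $o(n)$ users, user $i$ is identified from $m$ samples when $m\gg n^2v_i$ and stays anonymous when $m\ll n^2v_i$. Both statements assume $\log(1/\lambda_{\min}(\Sigma))=o(\sqrt m)$. The first also assumes $m\ge300\,s\log(en/s)$, where $s$ is the size of the largest group of dependent users; this always holds if $m\geq300n$. One attack, which uses no information about $\Sigma$, attains all of these thresholds. The lower bound holds even if the covariance of the anonymized traces is revealed. Examples show that neither assumption can be dropped from the first statement.

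## I. Introduction

Connected devices report long series of measurements, and a common protection is to publish them under pseudonyms that change every $m$ samples. An adversary who knows how each user typically behaves can try to undo this by statistical matching. The basic question is how large $m$ may be in a population of $n$ users. For independent users it was studied in [2] for discrete data and in [3] for Gaussian data, where the critical order is $m=n^2$.

Takbiri et al. [1] considered Gaussian users who form groups of $s$ dependent members. They showed that $m=n^{2/s+\alpha}$ samples, for any $\alpha>0$, suffice for an adversary who knows the means and the association graph. If the correlation coefficients are also known, and all pairs in a group have random correlations, then $m=n^{4/(s(s+1))+\alpha}$ samples suffice. Discrete traces are treated in [4], and means learned from labeled training data in [5]. Each of these attacks starts from the labeled association graph. They leave open whether privacy is lost because users are dependent or because the adversary has been told about the dependency.

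In this paper, we determine how much of the loss remains when the adversary is told only the means. The dependency can still be estimated from the anonymized traces. The estimate carries no names, but it shows which linear combinations of the sample means are unusually accurate. Such combinations can identify many users jointly even when no single sample mean identifies anyone.

We prove that each position $i$ in the association graph has its own threshold
$$m_i=n^2v_i,$$
where $v_i$ is computed from the principal minors of $\Sigma$. The upper and lower bounds differ by a factor that may tend to infinity arbitrarily slowly, and they apply to all but $o(n)$ users. The only conditions on $\Sigma$ are the two stated in the abstract. The attack is an exhaustive search, and we make no claim of computational efficiency. The result has three consequences.

- If groups have a fixed size and their covariances are drawn from a fixed law, independently of the means, the threshold is $n^2$. The knowledge assumed in [1] is then responsible for the whole loss.
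- For strongly correlated pairs, the threshold can be $n^\beta$ for any $\beta\in(0,2)$.
- The threshold can be of order $n$ even when every correlation coefficient is at most $\sqrt{2/n}$ in absolute value.

The closest mathematical work is on matching a point set to a noisy copy [6]–[8], where different points receive independent noise. The case $\Sigma=I$ of our problem is the one-dimensional version of that model. Dependent views of a planted matching are studied in [9]. Covariance alignment [10] uses a labeled sample from which the covariance can be learned, and shuffled regression [11] uses a known Gaussian design. We know of no earlier result that gives the threshold for a general covariance between users.

We borrow three ideas. The vector $(\log v_i)$ is Fujishige's lexicographically optimal base [12] for the submodular function $S\mapsto\log\det\Sigma_S$. Submodular functions of this kind determine which senders of a multiple-access channel can be decoded [13], [14]. Bounding the overlap of a posterior sample with the truth is a standard way to prove impossibility for planted matchings; see [7], [8]. The multiple-access arguments use independent codebooks, whereas here all users share one list of means, and a wrong matching reuses the entries of the right one. Our main technical contribution, Lemma 2, controls this reuse.

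Section II gives the model and defines the balanced variances. Section III proves the two bounds. Section IV compares them with [1] and examines the assumptions, and Section V concludes.

## II. Framework

User $u\in[n]$ produces the trace $\mathbf X_u=(X_u(1),\dots,X_u(m))$. The anonymizer draws a uniformly random permutation $\Pi$ and releases $\mathbf Y_{\Pi(u)}=\mathbf X_u$.

Logarithms are natural. For a matrix $B$, we write $B_S$ for its principal submatrix on $S$, with $\det B_\emptyset=1$. The density of $\mathcal N(0,\Gamma)$ is $\varphi_\Gamma$. The letter $C$ denotes constants that depend only on the density $f$ below and may change from line to line.

### A. Models and Metrics

*Data Points Model:* The means $\mu_1,\dots,\mu_n$ are i.i.d. with a fixed bounded density $f$ supported in $[-A,A]$. Let $\Sigma$ be any positive definite $n\times n$ matrix with diagonal entries at most $1$, and let $\lambda$ be its smallest eigenvalue. Users are placed on the indices of $\Sigma$ by a uniformly random bijection $\tau$, independent of the means. Given the means and $\tau$, the vectors $(X_u(k))_{u\in[n]}$ are i.i.d. over $k$ and Gaussian, with
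$$\mathbb E X_u(k)=\mu_u,\qquad \operatorname{Cov}(X_u(k),X_{u'}(k))=\Sigma_{\tau(u)\tau(u')}.$$
The random placement expresses that the adversary does not know who depends on whom. We take the covariances to be independent of the means, whereas [1] makes this assumption about the mixed second moments.

*Association Graph:* The vertices are the indices of $\Sigma$, and distinct vertices $i,j$ are adjacent if $\Sigma_{ij}\ne0$. The connected components are called groups, and $s$ is the size of the largest one. We allow $s=n$. The mean of the user at vertex $i$ is denoted by $x_i$, so $x_1,\dots,x_n$ are i.i.d. with density $f$.

*Adversary Model:* A *blind* adversary sees $\mu_1,\dots,\mu_n$ and $\mathbf Y_1,\dots,\mathbf Y_n$ and nothing else. An *assisted* adversary is also given $\Sigma$ and the vertex from which each released trace comes, but not $\tau$. Our attack is blind, and our lower bound holds for assisted adversaries.

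**Definition 1.** User $u$ is *identified* if the adversary guesses $\Pi(u)$ correctly. The user has *no privacy* if some blind adversary does so with probability tending to $1$. The user is *anonymous* if every assisted adversary does so with probability tending to $0$.

The values released at a given time are almost surely distinct. Identifying $u$ is therefore equivalent to recovering $X_u(k)$ exactly, which is the criterion of [1].

**Definition 2.** Put $D(S)=\det\Sigma_S$ and $S_0=\emptyset$. While $S_{l-1}\ne[n]$, let $S_l$ be the largest set $S\supsetneq S_{l-1}$ that minimizes
$$\left(\frac{D(S)}{D(S_{l-1})}\right)^{1/|S\setminus S_{l-1}|}.$$
For $i\in S_l\setminus S_{l-1}$, the *balanced variance* $v_i$ is this minimum value.

In words, we find the set with the smallest generalized variance per member, condition on it, and repeat.

## III. Impact of Unknown Dependency on Privacy Using Anonymization

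We begin with the properties of the balanced variances that the proofs use.

**Lemma 1.** The sets $S_l$ are well defined, $\lambda\le v_i\le1$, and
$$D(S)\ge\prod_{i\in S}v_i\quad\text{for all }S\subseteq[n],\tag{1}$$
with equality for every level set $S=\{i:v_i\le t\}$. Moreover, $v_i=(\det\Sigma)^{1/n}$ for all $i$ if $D(S)\ge(\det\Sigma)^{|S|/n}$ for all $S$, or if $\Sigma$ is invariant under a transitive permutation group.

*Proof.* We use Koteljanskii's inequality [15],
$$D(S\cup S')\,D(S\cap S')\le D(S)\,D(S').\tag{2}$$
Let $v^{(l)}$ be the minimum at stage $l$. Every $S\supseteq S_{l-1}$ satisfies $D(S)\ge D(S_{l-1})(v^{(l)})^{|S\setminus S_{l-1}|}$. If equality holds for two sets, then (2) gives equality for their union. Hence there is a unique largest minimizer.

Its maximality forces $v^{(l+1)}>v^{(l)}$. The level sets are therefore the $S_l$, and equality in (1) for these sets follows by telescoping. For a general $S$, (2) gives
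$$\frac{D(S\cap S_l)}{D(S\cap S_{l-1})}\ge\frac{D((S\cap S_l)\cup S_{l-1})}{D(S_{l-1})}\ge (v^{(l)})^{|S\cap S_l\setminus S_{l-1}|}.$$
Multiplying over $l$ proves (1).

Taking $S=\{i\}$ gives $v_i\le1$, and $D(S)\ge\lambda^{|S|}$ gives $v^{(1)}\ge\lambda$. Under either of the last two hypotheses we have $S_1=[n]$; in the transitive case this holds because $S_1$ is nonempty and invariant. ∎

Next, we bound the total weight of all candidate matchings. For $1\le q\le n$ and an injection $\sigma:[q]\to[n]$, let
$$d_\sigma=(x_i-x_{\sigma(i)})_{i\in[q]},$$
and let $c(\sigma)$ be the number of cycles of $\sigma$, including fixed points. The entries of $d_\sigma$ sum to zero along every cycle, so each cycle confines $d_\sigma$ to a hyperplane. A Gaussian density with a nearly singular covariance can be very large on such a subspace, and estimating each $\sigma$ separately loses too much. We instead sum over $\sigma$ in the Fourier domain.

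**Lemma 2.** Let $\Lambda$ be a positive definite $q\times q$ matrix with diagonal entries at most $2$, and put $\Gamma=\Lambda/m$. If $\theta>0$ and $\lambda_{\min}(\Lambda)\ge e^{-\theta\sqrt m}$, then
$$\sum_{\sigma}\theta^{c(\sigma)}\,\mathbb E\,\varphi_\Gamma(d_\sigma)\le C^n\sum_{T\subseteq[q]}\theta^{|T|}\,n^{q-|T|}\,(\det\Gamma_T)^{-1/2},\tag{3}$$
where the left sum is over all injections $\sigma:[q]\to[n]$.

*Proof.* **Step 1: passing to frequencies.** Fix $\alpha\in(0,1]$ with $\alpha A\le\pi$. The density $g(x)=(1-\cos\alpha x)/(\pi\alpha x^2)$ is bounded below on $[-A,A]$, so $f\le Cg$. At the cost of a factor $C^n$, we may assume that the $x_j$ have density $g$. Its characteristic function is $(1-|t|/\alpha)_+$, which takes values in $[0,1]$ and vanishes outside $[-1,1]$.

For $t\in\mathbb R^q$, set $t_j=0$ for $q<j\le n$. The coefficient of $x_{\sigma(i)}$ in $t^{\mathsf T}d_\sigma$ is $t_{\sigma(i)}-t_i$. By Fourier inversion, the left side of (3) is at most
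$$C^n\int_{\mathbb R^q}e^{-t^{\mathsf T}\Gamma t/2}P(t)\,dt,\qquad P(t)=\sum_\sigma\theta^{c(\sigma)}\prod_{i\le q}\mathbf 1\{|t_i-t_{\sigma(i)}|\le1\}.\tag{4}$$

**Step 2: averaging over cells.** Put $b=\sqrt m\ge1$ and $\Gamma'=(\Gamma^{-1}+mI)^{-1}$. Then
$$\Gamma'\preceq\Gamma,\qquad \frac{e^{-\theta b}}{3m}I\preceq\Gamma'\preceq\frac1mI.\tag{5}$$
Jacobi's identity for complementary minors and Hadamard's inequality give
$$\det\Gamma'_T=\frac{\det(\Gamma^{-1}+mI)_{T^c}}{\det(\Gamma^{-1}+mI)}\ge\frac{\det\Gamma_T}{\det(I+\Lambda)}\ge3^{-q}\det\Gamma_T.\tag{6}$$

Divide $\mathbb R$ into *bins* $[ab,(a+1)b)$, $a\in\mathbb Z$, and call a product of $q$ bins a *cell*. If $t$ and $t'$ lie in the same cell, then (5) gives $t'^{\mathsf T}\Gamma't'\le2t^{\mathsf T}\Gamma t+2q$. Writing $\bar P(Q)$ for the average of $P$ over the cell $Q$, we see that the integral in (4) is at most
$$e^{q/2}\sum_Q\bar P(Q)\int_Qe^{-t^{\mathsf T}\Gamma't/4}\,dt.\tag{7}$$

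**Step 3: bounding the average.** Fix $Q$. Let $a(j)$ be the bin of $t_j$, with $a(j)=0$ for $j>q$, and let $N_a=|\{j\in[n]:a(j)=a\}|$.

Given $\sigma$, call the smallest element of each cycle a root, and delete the edge $i\to\sigma(i)$ at every root. The remaining edges form disjoint paths, each ending at a root or at an index larger than $q$. Average over the coordinates in order along each path. An edge $i\to\sigma(i)$ contributes at most $2/b$, and it contributes zero unless $|a(i)-a(\sigma(i))|\le1$. The roots and the remaining edges determine $\sigma$. Therefore
$$\bar P(Q)\le\prod_{i\le q}\Big(\theta+\frac2b\big(N_{a(i)-1}+N_{a(i)}+N_{a(i)+1}\big)\Big)\le e^{2n}\prod_{i\le q}\Big(\theta+\frac{2N_{a(i)}}b\Big).$$
For the second inequality, note that the ratio of the $i$th factors is at most $\exp\big((N_{a(i)-1}+N_{a(i)+1})/N_{a(i)}\big)$, and that these exponents sum to at most $2n$.

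Call bin $a$ *heavy* if $N_a>\theta b$. Let $H$ be the set of $i\le q$ that lie in heavy bins, and let $T=[q]\setminus H$. Then
$$\bar P(Q)\le C^n\,\theta^{|T|}\prod_{i\in H}\frac{N_{a(i)}}b.\tag{8}$$
The right side depends on $Q$ only through $T$ and the bins of the indices in $H$.

**Step 4: summing over cells.** Fix $T$ and the bins of the indices in $H$. Let $\mathcal A$ be the set of these bins, and let $n_a\ge1$ be the number of indices of $H$ in bin $a\in\mathcal A$. With $\kappa=e^{-\theta b}/24$ and $w_a=e^{-\kappa(|a|-1)_+^2}$, (5) gives
$$e^{-t^{\mathsf T}\Gamma't/4}\le e^{-t^{\mathsf T}\Gamma't/8}\prod_{a\in\mathcal A}w_a.$$
For any fixed $t_H$, completing the square and using (6) yields
$$\int_{\mathbb R^T}e^{-t^{\mathsf T}\Gamma't/8}\,dt_T\le C^n(\det\Gamma_T)^{-1/2}.$$
Integrating over $t_H$ gives the factor $b^{|H|}$, which cancels the denominators in (8).

For given $\mathcal A$ and $(n_a)$, there are $|H|!/\prod_an_a!$ ways to assign $H$ to the bins. Since $N^j/j!\le e^N$,
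$$\frac{|H|!}{\prod_an_a!}\prod_{a\in\mathcal A}N_a^{n_a}\le n^{|H|}e^n.$$
Each $\mathcal A$ admits at most $2^n$ vectors $(n_a)$. Finally, all bins in $\mathcal A$ are heavy, so $|\mathcal A|\le J:=\min\{n,\,n/(\theta b)\}$. Since $\sum_{a\in\mathbb Z}w_a\le Ce^{\theta b/2}$,
$$\sum_{\mathcal A}\prod_{a\in\mathcal A}w_a\le\sum_{0\le j\le J}\big(Ce^{\theta b/2}\big)^j\le C^n.$$
Thus the cells with a given $T$ contribute at most $C^n\theta^{|T|}n^{|H|}(\det\Gamma_T)^{-1/2}$ to (7). Summing over $T$ proves (3). ∎

We now describe the attack. Let $\bar y$ and $\widehat S$ be the sample mean and the sample covariance, with divisor $m-1$, of the released traces. Let $s_*$ be the largest integer in $[n]$ with $m\ge300\,s_*\log(en/s_*)$. The adversary takes two steps, breaking ties at random.

1. Among all partitions of the traces into blocks of size at most $s_*$, choose a partition $\mathcal P$ that minimizes $\prod_{B\in\mathcal P}\det\widehat S_B$. Obtain $\widehat\Sigma$ from $\widehat S$ by setting the entries between different blocks to zero.
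2. Among all rearrangements $z$ of $(\mu_1,\dots,\mu_n)$, choose one that minimizes $(\bar y-z)^{\mathsf T}\widehat\Sigma^{-1}(\bar y-z)$. Attribute each trace to the user whose mean it receives.

The attack does not depend on the order of the traces, so in the analysis we index them by their vertices. Then $\bar y=x+\xi$ with $\xi\sim\mathcal N(0,\Sigma/m)$, and $x$, $\xi$ and $\widehat S$ are independent.

Let $\Sigma'$ be obtained from $\Sigma$ by setting the entries between different blocks of $\mathcal P$ to zero. Its diagonal entries are at most $1$, its eigenvalues are at least $\lambda$, and $\operatorname{tr}(\Sigma'^{-1}\Sigma)=n$. The partition $\mathcal P$ need not recover the groups, but the next lemma shows that it captures enough of the dependency.

**Lemma 3.** If $m\ge300\,s\log(en/s)$, then with probability at least $1-1/n$,
$$\tfrac12\Sigma'\preceq\widehat\Sigma\preceq2\Sigma'\qquad\text{and}\qquad D(S)\le\det\Sigma'_S\le4^nD(S)\ \text{ for all }S.\tag{9}$$

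*Proof.* The singular values of an $M\times p$ standard Gaussian matrix, $p\le M$, lie within $\sqrt p+r$ of $\sqrt M$ with probability at least $1-2e^{-r^2/2}$ [16, Theorem II.13]. Take $M=m-1\ge64s_*$ and $r=\sqrt M/8$. For each set $B$ of size at most $s_*$, we obtain $\frac12\Sigma_B\preceq\widehat S_B\preceq2\Sigma_B$, except with probability $2e^{-M/128}$.

There are at most $(en/s_*)^{s_*}$ such sets, and $M/128\ge2s_*\log(en/s_*)$. Hence all these inequalities hold simultaneously, except with probability $2(en/s_*)^{-s_*}\le1/n$. They give the first part of (9).

Since $s\le s_*$, the partition into groups is a candidate in the first step of the attack. Therefore
$$\det\Sigma'\le2^n\prod_{B\in\mathcal P}\det\widehat S_B\le2^n\prod_{\text{groups }B}\det\widehat S_B\le4^n\det\Sigma.$$
The Kullback–Leibler divergence of $\mathcal N(0,\Sigma_S)$ from $\mathcal N(0,\Sigma'_S)$ equals $\frac12\log(\det\Sigma'_S/D(S))$. It is nonnegative, and by data processing it is largest when $S=[n]$. This gives the second part. ∎

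Next, we show that the second step makes few mistakes among the users with small balanced variance.

**Lemma 4.** Suppose that $m\ge300\,s\log(en/s)$, that $\omega\ge1$, and that
$$\theta:=\max\{\omega^{-1/2},\,m^{-1/2}\log(1/\lambda)\}\le1.$$
Let $W=\{i:n^2v_i\le m/\omega\}$. For all $\delta,L>0$, the probability that the attack fails to identify at least $\delta n$ of the users at vertices of $W$ is at most
$$\frac1n+\frac1L+\big(Ce^{8L}\theta^{\delta/2}\big)^n.$$

*Proof.* Condition on $\widehat S$ and $\mathcal P$, and assume (9). Put $\|d\|^2=m\,d^{\mathsf T}\Sigma'^{-1}d$. Then $\mathbb E\|\xi\|^2=n$, so $\|\xi\|^2\le Ln$ except with probability $1/L$. On this event, the minimality of the output $z$, the triangle inequality and (9) give
$$\|x-z\|^2\le16\|\xi\|^2\le16Ln.$$

Relabel the vertices so that $W=[q]$, and put $\Gamma=\Sigma'_W/m$. The restriction of $x-z$ to $W$ equals $d_\sigma$ for some injection $\sigma:[q]\to[n]$. The quadratic form of a Gaussian marginal is at most the full quadratic form, so $d_\sigma^{\mathsf T}\Gamma^{-1}d_\sigma\le16Ln$.

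An injection moves at most $2(q-c(\sigma))$ indices. If it moves at least $\delta n$ of them, then $\theta^{\delta n/2}\theta^{c(\sigma)-q}\ge1$. By Markov's inequality and a union bound, the probability that some injection moves at least $\delta n$ indices and satisfies $d_\sigma^{\mathsf T}\Gamma^{-1}d_\sigma\le16Ln$ is at most
$$e^{8Ln}\theta^{\delta n/2}\sum_\sigma\theta^{c(\sigma)-q}\,\mathbb E\,e^{-d_\sigma^{\mathsf T}\Gamma^{-1}d_\sigma/2}.\tag{10}$$

Lemma 2 applies with $\Lambda=\Sigma'_W$. It bounds the sum in (10) by
$$C^n\sum_{T\subseteq W}\Big(\frac n\theta\Big)^{q-|T|}\Big(\frac{\det\Gamma}{\det\Gamma_T}\Big)^{1/2}.$$
Since $W$ is a level set, Lemma 1 and (9) give
$$\frac{\det\Gamma}{\det\Gamma_T}\le4^n\prod_{i\in W\setminus T}\frac{v_i}m\le4^n(\omega n^2)^{-(q-|T|)}.$$
As $\theta\sqrt\omega\ge1$, the sum in (10) is at most $C^n$. Adding the two exceptional probabilities completes the proof. ∎

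Finally, we show that no adversary identifies many of the users with large balanced variance.

**Lemma 5.** Suppose that $\omega\ge2$ and $\log(1/\lambda)\le\sqrt{\omega m}$. Let $U=\{i:n^2v_i>\omega m\}$. For every assisted adversary, the expected number of identified users at vertices of $U$ is at most $Cn/\sqrt{\log\omega}$.

*Proof.* Let $q=|U|\ge1$. We help the adversary further by revealing the user at each vertex outside $U$. The sample mean is a sufficient statistic, and $\xi_{U^c}$ is now known. After subtracting $\mathbb E[\xi_U\mid\xi_{U^c}]$, the relevant data are the unordered set $\mathcal M=\{x_i:i\in U\}$ and the vector
$$y=x_U+\xi',\qquad \xi'\sim\mathcal N(0,\Gamma),\qquad\Gamma=\Lambda/m,$$
where $\Lambda$ is the Schur complement of $\Sigma_{U^c}$ in $\Sigma$. Its diagonal entries are at most $1$ and its eigenvalues are at least $\lambda$. Since $U^c$ is a level set, Lemma 1 gives, for $T\subseteq U$,
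$$\det\Gamma_T=m^{-|T|}\frac{D(T\cup U^c)}{D(U^c)}\ge\Big(\frac\omega{n^2}\Big)^{|T|}.\tag{11}$$

Given $\mathcal M$, all $q!$ assignments of the remaining users to $U$ are equally likely. Draw an assignment from the posterior, and write it as $(x_{\sigma(i)})_{i\in U}$ for a permutation $\sigma$ of $U$. Given the data and the true assignment, $\sigma$ has probability
$$\frac{\varphi_\Gamma(\xi'+d_\sigma)}{q!\,p(y\mid\mathcal M)},$$
where $p(y\mid\mathcal M)$ is the conditional density of $y$. Put $\theta=\sqrt\omega$. Apply Jensen's inequality first to the posterior draw and then to the remaining randomness. Since $\mathbb E_{\xi'}\varphi_\Gamma(\xi'+d)=\varphi_{2\Gamma}(d)$, we obtain
$$(\log\theta)\,\mathbb E\,c(\sigma)\le\log\Big(\frac1{q!}\sum_{\sigma}\theta^{c(\sigma)}\,\mathbb E\,\varphi_{2\Gamma}(d_\sigma)\Big)+h(y\mid\mathcal M),\tag{12}$$
where $h$ denotes differential entropy.

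Each coordinate of $y$ has second moment at most $A^2+1$, so $h(y\mid\mathcal M)\le Cq$. Apply Lemma 2 with $q$ in place of $n$ and $2\Lambda$ in place of $\Lambda$. By (11), the sum in (12) is at most $(Cn)^q$. Since $n^q/q!\le e^n$, it follows that
$$\mathbb E\,c(\sigma)\le Cn/\log\omega.$$

Let $p_{iu}$ be the posterior probability that user $u$ is at vertex $i\in U$. Given the data, the true assignment and the posterior draw are independent and identically distributed. The expected number of fixed points of $\sigma$ is therefore $\mathbb E\sum_{i,u}p_{iu}^2$, and this is at most $\mathbb E\,c(\sigma)$. By the Cauchy–Schwarz inequality, the expected number of identified users in $U$ is at most
$$\mathbb E\sum_u\max_ip_{iu}\le\Big(q\,\mathbb E\sum_{i,u}p_{iu}^2\Big)^{1/2}\le\frac{Cn}{\sqrt{\log\omega}}.\qquad∎$$

We can now state the main results. Let
$$F_n(t)=\frac1n\,\big|\{i:n^2v_i\le t\}\big|$$
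be the fraction of vertices whose threshold is at most $t$.

**Theorem 1.** Suppose that $\log(1/\lambda)=o(\sqrt m)$ and $m\ge300\,s\log(en/s)$, and let $\omega\to\infty$ arbitrarily slowly. In expectation, the blind attack identifies all but $o(n)$ of the users at vertices with $n^2v_i\le m/\omega$. In particular,
$$\mathbb P(\text{user 1 is identified})\ge F_n(m/\omega)-o(1).$$

*Proof.* In Lemma 4 we have $\theta\to0$. For fixed $\delta$ and $L$, the expected number of failures in $W$ is therefore at most $(\delta+1/L+o(1))n$. Let $\delta\to0$ and $L\to\infty$. The last statement holds because user 1 occupies a uniformly random vertex. ∎

**Theorem 2.** If $\omega\ge2$ and $\log(1/\lambda)\le\sqrt{\omega m}$, then every assisted adversary identifies, in expectation, at most $Cn/\sqrt{\log\omega}$ of the users at vertices with $n^2v_i>\omega m$. In particular,
$$\mathbb P(\text{user 1 is identified})\le F_n(\omega m)+\frac C{\sqrt{\log\omega}}.$$

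*Proof.* The first statement is Lemma 5. The second follows because, by symmetry, the optimal probability of identification is the same for every user. ∎

**Corollary 1.** Suppose that all $v_i$ are equal, as they are when $\Sigma$ has a transitive symmetry group. Put
$$m^*=n^2(\det\Sigma)^{1/n},$$
and assume $\log(1/\lambda)=o(\sqrt{m^*})$. If $m/m^*\to0$, then user 1 is anonymous. If $m/m^*\to\infty$ and $m\ge300\,s\log(en/s)$, then user 1 has no privacy.

*Proof.* Apply Theorem 2 with $\omega=m^*/(2m)$, and Theorem 1 with $\omega=m/m^*$. ∎

## IV. Discussion

*Comparison with earlier work.* Suppose that groups have a fixed size $s$. Let their covariance blocks be drawn independently, and independently of the means, from a fixed law on positive definite matrices with variances at most $1$. Then the blind threshold is $n^2$.

To see this, reveal the users in every group whose block has an eigenvalue below $\eta$. The expected fraction revealed tends to zero with $\eta$. The remaining users have $v_i\ge\eta$, so Theorem 2, applied to them alone, shows that user 1 is anonymous when $m=o(n^2)$. When $m/n^2\to\infty$, choosing the trace whose sample mean is nearest to $\mu_1$ succeeds, because $f$ is bounded. The comparison in [1] can thus be extended by one case.

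| Users | Adversary knows | Number of samples |
|---|---|---|
| Independent | means | $n^2$ [3] |
| Dependent | means | $n^2$ is the threshold (this paper) |
| Dependent | means and graph | $n^{2/s+\alpha}$ suffices [1] |
| Dependent | means, graph and correlations | $n^{4/(s(s+1))+\alpha}$ suffices [1] |

In general, Lemma 1 gives
$$\sum_{i=1}^n\log\frac{n^2}{m_i}=-\log\det\Sigma.$$
For unit variances, the right side is twice the total correlation of one vector of data points. The total correlation thus fixes the overall reduction in the thresholds, and Definition 2 divides it among the users.

*Examples.* Let $O$ be an orthogonal matrix of order $n/2$, let $0<\rho<1$, and take
$$\Sigma=\begin{pmatrix}I&\rho O\\ \rho O^{\mathsf T}&I\end{pmatrix}.$$
Every principal minor has the form $D(S)=\det(I-\rho^2BB^{\mathsf T})$, where $B$ has norm at most $1$ and rank at most $|S|/2$. Hence $D(S)\ge(1-\rho^2)^{|S|/2}$, with equality for $S=[n]$. All balanced variances equal $\sqrt{1-\rho^2}$, which is neither the marginal variance $1$ nor the conditional variance $1-\rho^2$. Choosing $1-\rho^2=n^{2\beta-4}$ gives $m^*=n^\beta$ and $\log(1/\lambda)=O(\log n)$.

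- If $O=I$, the users form pairs, and Corollary 1 gives the threshold $n^\beta$ for every $\beta\in(0,2)$.
- If $n$ is a power of two and $O$ is a normalized Hadamard matrix, then all correlation coefficients are at most $\sqrt{2/n}$ in absolute value. The threshold is $n^\beta$ for every $\beta\in[1,2)$. Small pairwise correlations therefore do not keep the threshold at $n^2$.

For sensors along a line, take $\Sigma_{ij}=r^{|i-j|}$ with $r=e^{-1/n}$. For nonempty $S$, the Markov property gives $D(S)\ge(1-r^2)^{|S|-1}$, with equality for $S=[n]$. Also $\lambda\ge(1-r)/(1+r)$. Corollary 1 applies with $m^*\sim2n$.

*The eigenvalue assumption.* Let all groups have size $s$ and covariance $I-(1-\varepsilon)\mathbf 1\mathbf 1^{\mathsf T}/s$, where $\varepsilon=n^{-3s}$. Take $m=\lceil\sqrt n\rceil$ and let $s/\sqrt m\to\infty$ slowly. Then $n^2v_i=1/n$ for all $i$, and the assumption on $m$ in Theorem 1 holds.

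Nevertheless, user 1 is anonymous. Reveal the users and the traces of each group, so that the sum of the group's means is known. Its data at one time can be written as
$$x+w-(1-\sqrt\varepsilon)\,\mathbf 1\mathbf 1^{\mathsf T}w/s,\qquad w\sim\mathcal N(0,I),$$
and this can be computed from $x+w$ and $\mathbf 1^{\mathsf T}x$. The adversary therefore does no better than against $s$ independent users, who are anonymous by Theorem 2 because $m=o(s^2)$. Here $\log(1/\lambda)=3s\log n$, so the eigenvalue assumption in Theorem 1 is sharp up to a factor of about $\log n$.

*The assumption on $m$.* Let $\Sigma=GG^{\mathsf T}+\varepsilon I$, where $\varepsilon=n^{-9}$ and $G$ is an $n\times(n/2)$ matrix with i.i.d. $\mathcal N(0,1/n)$ entries. With high probability, the variances are at most $1$, and then $\det\Sigma\le(2\varepsilon)^{n/2}$. Since $v_i\ge\varepsilon$ and $\prod_iv_i=\det\Sigma$, at least a quarter of the vertices have $v_i\le2\varepsilon^{1/3}$, that is, $n^2v_i\le2/n$.

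Take $m=\lfloor n/8\rfloor$, so that the eigenvalue assumption holds. The centered data form the matrix $GZ$ plus independent noise of variance $\varepsilon$, where $Z$ is an $(n/2)\times m$ standard Gaussian matrix. Reveal $Z$ but not $G$. The traces are then independent, with temporal covariance $Z^{\mathsf T}Z/n+\varepsilon I$. By the singular value bound used in Lemma 3, this matrix dominates $I/32$ with high probability. Such traces can be simulated by adding noise to those of independent users with variance $1/32$. By Theorem 2, every blind adversary identifies only $o(n)$ users on average over $G$. For $s=n$, the requirement $m\ge300n$ is thus sharp up to the constant.

## V. Conclusion

An adversary can exploit dependency between users without being told anything about it, and the gain is governed by the principal minors of the covariance matrix. Under the two assumptions of Theorem 1, all but $o(n)$ users have threshold $n^2v_i$. A single blind attack attains these thresholds, and revealing the covariance of the anonymized traces does not lower them. For groups of fixed size with a fixed covariance law, the threshold remains $n^2$, so the loss found in [1] requires knowledge of the association graph. For nearly singular covariances, keeping the graph secret need not prevent a polynomial loss. It remains open whether the thresholds can be attained in polynomial time for a general $\Sigma$.
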